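# NONLINEAR REPRESENTATION RECOVERY FROM TWO LABELS PER RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider binary tasks that are linear classifiers on a shared, arbitrarily nonlinear feature map with $k$ coordinates. Each task labels only two inputs. The feature map, the input law and the task law are all unknown. We prove that for $k\ge3$ these data identify the feature directions up to a linear map, provided that the features fill an open set and the tasks point in all directions. Both "two" and "three" are best possible. Our main theorem is quantitative: under density bounds, the squared error of any candidate representation is at most a constant times its excess loss in predicting whether two labels agree. The constant is independent of the input dimension and of the function class. We use this inequality to construct an estimator whose risk contains no term for estimating the nonparametric task law. For $s$-smooth features of $d$ variables it attains the minimax rate $n^{-2s/(2s+d)}$, which is the rate of regression on noisy copies of the hidden features themselves. Task-dependent label flips and an unknown rank are allowed. For features with full support, identifiability also holds under unknown task-dependent links, including logistic models. The constants depend on $k$, and the estimator is not claimed to be computationally efficient.

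## 1 INTRODUCTION

Suppose that many binary tasks are linear classifiers on one unknown feature map $\phi$. Each task labels two random inputs and is never seen again. We ask whether such data determine $\phi$, and how many tasks are needed to estimate it.

No single task can reject a generic candidate, because a linear rule can label two independent feature vectors in all four ways. The evidence must come from how often the labels agree. Anonymous (2027) analyzes this evidence when $\phi$ is linear, the inputs are Gaussian and the rules are uniform. Agreement is then a known function of an angle. Without those assumptions, two inputs may disagree often because their features are far apart, or because many decision boundaries pass between them. One might expect a distortion of the features to be absorbed by a change in the task law. This does happen for $k=2$. We show that it cannot happen for $k\ge3$.

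**Previous work.** General representation classes are treated by Baxter (2000), Maurer et al. (2016) and Tripuraneni et al. (2020). Their bounds pay for fitting each task's classifier, so they vanish only as the sample size per task grows. Niu et al. (2024) and Cai et al. (2026) give rates for linear representations, using Gaussian inputs for classification. Aliakbarpour et al. (2024) learn linear representations for halfspaces from $k+2$ examples per task and $d(1/\varepsilon)^{O(k)}$ tasks. Their result is distribution-free, whereas we assume a common input law and density bounds.

Linear identifiability of nonlinear features is known when each task's conditional law is given (Roeder et al., 2021; Chen et al., 2024). Conversely, when the features are known, the task law can be recovered from one response per task under a support restriction (Gautier and Kitamura, 2013), and from two without it (Ge et al., 2026). Here neither object is known. Ordinal embedding (Arias-Castro, 2017) also recovers hidden positions, but its underlying metric is Euclidean.

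Several of our tools are classical. Measuring distance by the mass of separating hyperplanes is Busemann's construction for Hilbert's fourth problem (Busemann, 1976; Pogorelov, 1979). The differential identity we use is a two-point form of the straightness condition of Hamel (1903). Removing an unknown mixing law by a linear operator is functional differencing (Bonhomme, 2012). Estimation by tests between convex sets follows Le Cam (1973), Birgé (1983) and Goldenshluger et al. (2015). Our main contribution is a stability inequality in which the metric itself is unknown, together with its statistical consequences. Its form is modeled on geometric rigidity in elasticity (Friesecke et al., 2002).

**Our results.** Theorem 3.1 proves identifiability. Theorem 3.2 shows that, for every measurable candidate $\psi$,

$$L(\psi,\phi)\le C\times\{\text{excess squared loss in predicting }YY'\},$$

where $L$ is squared feature error after the best linear alignment. For any finite family $\Psi$, Theorem 4.1 then gives an estimator from $n$ tasks with

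$$\mathbb E L(\widehat\psi,\phi)\le C\Big\{\min_{\psi\in\Psi}\mathbb E|\psi(X)-\phi(X)|^2+\frac{\log(2|\Psi|)}n\Big\}.$$

This is minimax optimal for Hölder classes. Theorem 5.1 extends identifiability to unknown links.

## 2 Model and preliminaries

Let $\mathbb S_k$ be the unit sphere of $\mathbb R^k$, with uniform probability $\sigma$. Write $[v]=v/|v|$ and $s_a(u)=\operatorname{sgn}(u^\top a)$. Inputs have an unknown law $\rho$ on a measurable space $\mathcal X$. Signs ignore feature length, so a *representation of rank $k$* is a measurable map $\phi:\mathcal X\to\mathbb S_k$. Classifiers with an intercept on features $F$ correspond to $\phi=[(F,1)]$.

Independently for $j=1,\dots,n$, a rule $u_j\in\mathbb S_k$ and a flip rate $\tau_j\in[0,\frac12]$ are drawn from an unknown joint law. Two inputs $X_j,X_j'\sim\rho$ are drawn independently of each other and of $(u_j,\tau_j)$. We observe the inputs and

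$$Y_j=e_j\operatorname{sgn}(u_j^\top\phi(X_j)),\qquad Y_j'=e_j'\operatorname{sgn}(u_j^\top\phi(X_j')).\tag{2.1}$$

Given everything else, the signs $e_j,e'_j$ are independent and negative with probability $\tau_j$. Put $Z_j=Y_jY_j'$. The *rule measure* is the even measure

$$\mu(E)=\tfrac12\,\mathbb E\big[(1-2\tau)^2(\mathbf 1\{u\in E\}+\mathbf 1\{-u\in E\})\big],$$

of total mass $|\mu|\le1$. Call it *rich* if it has full support and gives no mass to any great subsphere. Define

$$D_\mu(a,b)=\mu\{s_a\ne s_b\},\qquad K_\mu(a,b)=\int s_as_b\,d\mu=|\mu|-2D_\mu(a,b).$$

**Proposition 2.1 (Agreement and betweenness).** *We have $\mathbb E[Z\mid X,X']=K_\mu(\phi(X),\phi(X'))$. If $\mu$ is rich, then $D_\mu$ is a continuous metric, and it equals $|\mu|$ exactly at antipodal pairs. For $a\ne\pm c$,*

$$D_\mu(a,b)+D_\mu(b,c)=D_\mu(a,c)\iff b\in\operatorname{cone}(a,c).\tag{2.2}$$

*Proof sketch.* The defect in the triangle inequality is twice the mass of rules that separate $b$ from both $a$ and $c$. Such rules exist exactly when $b$ is outside the cone. See Appendix A.1. □

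An invertible linear change of features can be absorbed into the rules. For two representations of rank $k$ we therefore use the loss

$$L(\psi,\phi)=\inf_{M\in GL_k}\mathbb E\big|[M\psi(X)]-\phi(X)\big|^2.\tag{2.3}$$

Rates require two quantitative conditions. A *patch* is an orthogonal image of $\{[(x,1)]:x\in G\}$, where $G\subset\mathbb R^{k-1}$ is nonempty, bounded, open and convex. Fix a connected finite union $\Omega$ of patches, such as a cap, an orthant or the whole sphere. Fix also $\alpha,\beta\in(0,1]$.

- **(F)** The law of $\phi(X)$ has a $\sigma$-density that lies in $[\alpha,1/\alpha]$ on $\Omega$ and vanishes elsewhere.
- **(R)** The rule measure belongs to $\mathcal M_k(\beta)$, the set of even measures of mass at most one whose $\sigma$-density is at least $\beta$ and is $1/\beta$-Lipschitz.

The set $\mathcal M_k(\beta)$ is convex and infinite-dimensional. Its densities form a compact set in the uniform norm and are bounded by $\Lambda=1+2/\beta$. Since $D_\sigma(a,b)=\angle(a,b)/\pi\le|a-b|/2$, its members satisfy

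$$D_\mu(a,b)\le\tfrac\Lambda2|a-b|,\qquad |K_\mu(a,a')-K_\mu(b,b')|\le\Lambda(|a-b|+|a'-b'|).\tag{2.4}$$

## 3 Identifiability and minimax risk

**Theorem 3.1 (Two labels identify the representation).** *Let $k\ge3$, let $\mu$ be rich, and let the support of $\phi(X)$ have nonempty interior in $\mathbb S_k$. Suppose that a representation $\psi$ of any rank $r$, with any rich rule measure, gives the same $\mathbb E[Z\mid X,X']$. Then $\psi(X)=[M\phi(X)]$ almost surely, for an injective linear map $M:\mathbb R^k\to\mathbb R^r$.*

*Proof outline.* The distances depend on the unknown rule measure, but the right side of (2.2) does not. The correspondence between the two representations therefore preserves segments. The fundamental theorem of projective geometry makes it linear. Appendix A.2 gives the argument. □

Neither threshold can be lowered. With one label and a symmetric task law, the label is independent of the input. At $k=2$, every odd diffeomorphism $f$ of the circle maps half-circles to half-circles. Hence $f\circ\phi$, with transported rules, produces the same data as $\phi$ for any number of labels.

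**Theorem 3.2 (Stability).** *For $k\ge3$ there are $c,C>0$, depending only on $k,\Omega,\alpha,\beta$, with the following property. Let $\phi$ satisfy (F), let $\psi$ be any representation of rank $r$, and let $\mu\in\mathcal M_k(\beta)$ and $\nu\in\mathcal M_r(\beta)$. Put*

$$\delta^2=\mathbb E\big\{K_\nu(\psi(X),\psi(X'))-K_\mu(\phi(X),\phi(X'))\big\}^2 .$$

*If $r=k$, then*

$$L(\psi,\phi)\le C\delta^2.\tag{3.1}$$

*If $r<k$, then $\delta\ge c$.*

The number $\delta^2$ is the excess squared loss of $(\psi,\nu)$ as a predictor of $Z$. Thus (3.1) applies to the output of any training procedure. The candidate need not be continuous, satisfy (F), or be a function of $\phi(X)$.

*Proof outline.* The defect in (2.2) is only quadratic in the distance from a segment, so we use a different identity. In an affine chart, $\nabla_xD_\mu(x,y)$ is constant as $y$ moves along a ray from $x$, whatever $\mu$ is. The operator $((y-x)\cdot\nabla_y)\nabla_x$ therefore annihilates every change of rule measure. It annihilates the first-order effect of a feature displacement only if that displacement comes from a linear map. Appendix B makes this statement quantitative in $L^2$ and then removes the linearization. □

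Now let $\mathcal X=[0,1]^d$. Let $R_n^*$ be the minimax expected loss (2.3) over all models (2.1) that satisfy (F) and (R) and in which the coordinates of $\phi$ have Hölder-$s$ norm at most $H$.

**Theorem 3.3 (Minimax rate).** *Fix $k\ge3$, $d\ge k-1$, $s\ge1$, $\Omega$ and $\beta$. For all sufficiently small $\alpha$ and sufficiently large $H$,*

$$R_n^*\asymp n^{-2s/(2s+d)}.$$

*The upper bound holds for all positive $s,H$ and all $\alpha$. The lower bound holds even with a known input law, uniform rules and no flips.*

Although the observed regression function has $2d$ arguments, the exponent is that of regression in $d$ variables. It is also unaffected by the low smoothness of the task density, however large $s$ is.

## 4 A rate-optimal estimator

Joint least squares over $(\psi,\nu)$ would fit an infinite-dimensional nuisance. We instead use the fact that $K_\nu$ is linear in $\nu$.

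Let $\Psi$ be a finite family of representations, and equip $\mathbb R^n$ with $\langle v,w\rangle_n=n^{-1}\sum_jv_jw_j$. For $\psi$ of rank $r$, define the compact convex set

$$\mathcal C_\psi=\big\{\big(K_\nu(\psi(X_j),\psi(X_j'))\big)_{j\le n}:\nu\in\mathcal M_r(\beta)\big\}.$$

Let $w_{\psi\psi'}$ be the unit vector along a shortest segment from $\mathcal C_\psi$ to $\mathcal C_{\psi'}$, or zero if the sets meet. With $\mathbf Z=(Z_j)_{j\le n}$, put

$$S(\psi)=\max_{\psi'\in\Psi}\ \min_{v\in\mathcal C_\psi}\langle w_{\psi\psi'},\mathbf Z-v\rangle_n,\qquad\widehat\psi\in\arg\min_{\psi\in\Psi}S(\psi).\tag{4.1}$$

**Theorem 4.1 (Oracle inequality).** *Assume $k\ge3$, (F) and (R). The following hold with $c,C$ depending only on $k,\Omega,\alpha,\beta$.*

1. *If every member of $\Psi$ has rank $k$, then*
$$\mathbb E L(\widehat\psi,\phi)\le C\Big\{\min_{\psi\in\Psi}\mathbb E|\psi(X)-\phi(X)|^2+\frac{\log(2|\Psi|)}n\Big\}.\tag{4.2}$$
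2. *Let the ranks in $\Psi$ be arbitrary, with some rank-$k$ member within $\varepsilon$ of $\phi$ in the uniform norm. For $t\ge1$ put*
$$\zeta=\sqrt{2\{t+\log(2|\Psi|^2)\}/n},\qquad\lambda=2\Lambda\varepsilon+\zeta.$$
*Select a member of lowest rank among those with $S\le\lambda$. If $\lambda\le c$, then with probability at least $1-2e^{-t}$ it exists, has rank $k$, and has loss at most $C\lambda^2$.*

**Examples.** Suppose that $\phi=[(F_\theta,1)]$ for a network with $\theta\in[-1,1]^W$, and that $\theta\mapsto F_\theta$ is $\Gamma$-Lipschitz in the uniform norms. Under (F) and (R), a parameter grid gives risk $O(W\log(2+\Gamma n)/n)$. For a linear representation of any isotropic log-concave input in $\mathbb R^d$, condition (F) holds automatically, and the risk is $O(d\log n/n)$ (Appendix C.3).

**Transfer.** Draw a new noiseless rule $u$ from a law satisfying (R). Use the classifier $M^\top u$ on $\psi$, with $M$ nearly optimal in (2.3). By (2.4),

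$$\mathbb E_u\inf_w\mathbb P_X\{\operatorname{sgn}(w^\top\psi(X))\ne\operatorname{sgn}(u^\top\phi(X))\}\le\tfrac\Lambda2\sqrt{L(\psi,\phi)}.$$

If $\phi\in\Psi$, then $O(\varepsilon^{-2}\log(2|\Psi|))$ two-label tasks thus yield $k$ features on which a new task has a linear classifier of expected error at most $\varepsilon$.

## 5 Representation recovery with unknown links

Identifiability does not require sharp decision boundaries. Let $\phi:\mathcal X\to\mathbb R^k$ be unnormalized. A task is now a random pair $(u,g)$, independent of the inputs, where $u\in\mathbb S_k$ and $g:\mathbb R\to(-1,1)$ is an odd increasing homeomorphism. Given the task and the inputs, the two labels are independent signs with

$$\mathbb E[Y\mid X,u,g]=g(u^\top\phi(X)).\tag{5.1}$$

The joint law of $(u,g)$ is arbitrary, except that the symmetrized law of $u$ must be rich. This includes logistic and probit tasks with an unknown law of coefficient vectors.

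**Theorem 5.1 (Unknown links).** *Let $k\ge3$ and let $\phi(X)$ have support $\mathbb R^k$. If another model (5.1), with features $\psi:\mathcal X\to\mathbb R^k$, gives the same $\mathbb E[YY'\mid X,X']$, then $\psi(X)=M\phi(X)$ almost surely for some $M\in GL_k$.*

Here feature lengths are identified as well as directions. Appendix E applies the argument of Theorem 3.1 on the sphere at infinity and then recovers the finite points. We claim no rate in this model.

## 6 Concluding remarks

Two uses of each hidden rule suffice to recover a nonlinear representation at the regression rate, without knowing how the inputs or the rules are distributed.

The rate theorems assume a common input law, features that fill a full-dimensional region, and a positive task density. The constant in (3.1) comes partly from compactness, and we have not determined its growth in $k$. Estimator (4.1) searches a net. A polynomial-time estimator, and rates under the links of Section 5, remain open.

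## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. They have not been formally verified or independently refereed. No experiments were run.

## A BETWEENNESS AND IDENTIFIABILITY

### A.1 Proof of Proposition 2.1

The regression identity follows from $\mathbb E[ee'\mid u,\tau]=(1-2\tau)^2$. Continuity of $D_\mu$ follows by dominated convergence, since great subspheres are null. If $a\ne b$, every rule near $[a-b]$ separates them, so $D_\mu(a,b)>0$. The identity $D_\mu(a,b)+D_\mu(a,-b)=|\mu|$ gives the antipodal statement. Next,

$$D_\mu(a,b)+D_\mu(b,c)-D_\mu(a,c)=2\mu\{s_a=s_c\ne s_b\}\ge0.$$

The right side vanishes if $b\in\operatorname{cone}(a,c)$. Otherwise Farkas' lemma gives $u$ with $u^\top a,u^\top c\ge0>u^\top b$. Adding a small positive multiple of $a+c$ makes all three inequalities strict. They then hold on an open set, which has positive measure. □

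### A.2 Exact rigidity

We use the local fundamental theorem of projective geometry (Shiffman, 1995). If $U\subset\mathbb R^\ell$ is open and convex and $\ell\ge2$, every continuous injection $U\to\mathbb R^\ell$ that preserves collinearity is the restriction of an invertible projective transformation.

**Lemma A.1.** *Let $k\ge3$, and let $\mu,\nu$ be rich measures on $\mathbb S_k,\mathbb S_r$. Let $\mathcal G\subset\mathbb S_k\times\mathbb S_r$ be compact, and suppose its first projection $\Sigma$ has nonempty interior. If $K_\mu(a,a')=K_\nu(b,b')$ for all $(a,b),(a',b')\in\mathcal G$, then $b=[Ma]$ on $\mathcal G$ for an injective linear $M$.*

*Proof.* Taking the two points equal gives $|\mu|=|\nu|$, and hence $D_\mu(a,a')=D_\nu(b,b')$. Thus $\mathcal G$ is the graph of an injection $f$ on $\Sigma$. It is continuous because its graph is compact. By Proposition 2.1, it preserves non-antipodality and the relation in (2.2).

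Choose a nondegenerate spherical simplex in the interior of $\Sigma$, so small that it and its image lie in open hemispheres. Let $U$ be its interior. After central projection, $f$ maps each segment into the segment joining the images of its endpoints. Therefore $f(U)$ lies in the affine hull of $k$ points. Embed that hull affinely in $\mathbb R^{k-1}$ and apply the quoted theorem. The hull has dimension $k-1$, and $f(a)=\pm[Ma]$ on $U$ with $M$ injective. The sign is constant by continuity, and we absorb it in $M$.

Now take any $c\in\Sigma$ and $a\in U\setminus\{\pm c\}$. For small $t>0$ we have $[a+tc]\in U$. Hence $Ma+tMc$ lies in $\operatorname{cone}(Ma,f(c))$ and is not a multiple of $Ma$. It follows that $f(c)=\lambda Mc+\gamma Ma$ with $\lambda>0$. Repeat this with $a'\in U$ chosen so that $a,a',c$ are linearly independent. Injectivity of $M$ forces $\gamma=0$, so $f(c)=[Mc]$. □

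To prove Theorem 3.1, take $\mathcal G$ to be the support of $(\phi(X),\psi(X))$. The kernels are continuous, so their almost sure equality extends to $\mathcal G\times\mathcal G$.

## B PROOF OF THE STABILITY THEOREM

Put $\ell=k-1\ge2$ and $\Pi_a=I-aa^\top$. In this appendix $x,y\in\mathbb R^\ell$ are chart coordinates of features, and $z=y-x$.

A matrix with an open set of eigenvectors is scalar. By equivalence of norms, for each nonempty open $U\subset\mathbb S_k$,

$$\|N\|\le C_U\|\Pi_aNa\|_{L^2(U)}\quad\text{for all traceless }k\times k\text{ matrices }N.\tag{B.1}$$

The field $\Pi_aNa$ is the derivative of $[(I+tN)a]$ at $t=0$. In the chart $a=[(x,1)]$ it becomes

$$v_N(x)=(N(x,1))_{1:\ell}-(N(x,1))_k\,x.$$

These are exactly the fields that equal an affine field plus $(c^\top x)x$ for some $c$. Adding a multiple of $I$ to $N$ does not change $v_N$.

### B.1 The metric in a chart

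Let $G\subset\mathbb R^\ell$ be bounded, open and convex, and let $\nu\in\mathcal M_k(\beta)$. Constants in B.1 and B.2 depend only on $G$ and $\beta$.

Parametrize rules by $u=[(\theta,-t)]$, with $\theta\in\mathbb S_\ell$ and $t\in\mathbb R$. Then $d\nu=\gamma(\theta,t)\,d\theta\,dt$, where

$$\gamma(\theta,t)=c_k(1+t^2)^{-k/2}\frac{d\nu}{d\sigma}(u).$$

This function is bounded and Lipschitz, and it is bounded below for bounded $t$. Writing $D_\nu(x,y)$ for the metric in the chart,

$$D_\nu(x,y)=\int\Big|\int_{\theta^\top x}^{\theta^\top y}\gamma(\theta,t)\,dt\Big|\,d\theta .$$

For $z\ne0$, differentiation gives $\nabla_xD_\nu=-p(x,z)$ and $\nabla_yD_\nu=p(y,z)$, where

$$p(x,z)=\int\operatorname{sgn}(\theta^\top z)\,\theta\,\gamma(\theta,\theta^\top x)\,d\theta .$$

Differentiating the hemisphere in this integral gives

$$Q(x,z):=\nabla_zp(x,z)=\frac2{|z|}\int_{\mathbb S_\ell\cap z^\perp}\theta\theta^\top\gamma(\theta,\theta^\top x)\,d\theta.\tag{B.2}$$

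For $\ell=2$ the last integral is a sum over two points. These formulas have three consequences.

1. The function $p$ is bounded, Lipschitz in $x$, and homogeneous of degree zero in $z$. The matrix $Q$ is homogeneous of degree $-1$ in $z$, with $\|Q\|\le C/|z|$.
2. We have $Q(y,z)=Q(x,z)$, because $\theta^\top y=\theta^\top x$ when $\theta\perp z$.
3. For $x\in\overline G$ and $|z|=1$, the symmetric matrix $Q$ annihilates $z$ and is at least $cI$ on $z^\perp$. It is Lipschitz in $(x,z)$ there, as one sees by rotating $z^\perp$ onto a nearby hyperplane in (B.2).

### B.2 A linear inequality

The first-order change in $D_\nu$ under a displacement field $v$ is

$$E_v(x,y)=p(y,z)^\top v(y)-p(x,z)^\top v(x).$$

**Lemma B.1.** *For $\mu,\nu\in\mathcal M_k(\beta)$, $v\in L^2(G;\mathbb R^\ell)$ and $\kappa\in\mathbb R$, put $R=E_v+D_\nu-D_\mu-\kappa$. Then*

$$\inf_N\|v-v_N\|_{L^2(G)}\le C\|R\|_{L^2(G\times G)}.$$

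We use Nečas' inequality. With $H^{-j}$ the dual of $H_0^j(G)$, it states that for every integer $j\ge0$,

$$\inf_{c\in\mathbb R}\|f-c\|_{H^{-j}}\le C_j\|\nabla f\|_{H^{-j-1}}.\tag{B.3}$$

It is dual to the existence of a bounded right inverse of the divergence, from the mean-zero functions in $H_0^j$ into $H_0^{j+1}$ (Costabel and McIntosh, 2010).

*Proof.* Both sides are continuous under $L^2$ approximation of $v$ and uniform approximation of the densities. Averaging over small rotations smooths a density within $\mathcal M_k(\beta)$. We may therefore assume that the densities are smooth and that $v\in C^\infty(\overline G)$.

*Removing the rule measures.* Let $\mathcal D=(z\cdot\nabla_y)\nabla_x$. At fixed $x$, the operator $z\cdot\nabla_y$ is Euler's operator in $z$. Property 1 therefore gives $\mathcal DD_\nu=\mathcal DD_\mu=0$ off the diagonal. By property 2,

$$\nabla_xE_v=-Q(x,z)\{v(y)-v(x)\}-W(x,z),$$

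where $W$ is the $x$-gradient of $p(x,z)^\top v(x)$ with $z$ held fixed. In $z$, the function $W$ has degree zero and $Q$ has degree $-1$. Hence

$$\mathcal DR=-Q(x,z)\,Tv,\qquad Tv(x,y):=(z\cdot\nabla)v(y)-v(y)+v(x).\tag{B.4}$$

For $i\ne j$ let $\omega=z_ie_j-z_je_i$, which is orthogonal to $z$. Let $w(x,z)\in z^\perp$ solve $Qw=\omega$. By property 3, $w$ is homogeneous of degree two in $z$, and $w$ and its first derivatives are bounded for $x,y\in G$. Equation (B.4) gives $\omega^\top Tv=-w^\top\mathcal DR$.

Multiply by $\chi(x)\xi(y)$, where $\chi,\xi\in C_c^\infty(G)$. Integrate by parts first in $y$ and then in $x$. The diagonal contributes nothing, since $R$ and $\nabla_xR$ are bounded and $w=O(|z|^2)$. Euler's identity for $w$ yields

$$\iint\chi\xi\,\omega^\top Tv=-\iint R\,\operatorname{div}_x\Big(\chi(x)\,w(x,y-x)\{(\ell+2)\xi(y)+z\cdot\nabla\xi(y)\}\Big).$$

Only first derivatives of $w$ and $\xi$ occur. Therefore

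$$\Big|\iint\chi(x)\xi(y)\,\omega^\top Tv\,dx\,dy\Big|\le C_\chi\|R\|_{L^2}\|\xi\|_{H^1}.\tag{B.5}$$

*Reduction to a quadratic field.* Given a symmetric matrix $J$, choose $\chi$ with $\int\chi=0$, $\int x\chi=0$ and $\int xx^\top\chi=J$. This is possible because monomials are linearly independent on $G$. Then

$$\int\chi(x)\,\omega^\top Tv\,dx=\sum_m\{J_{im}\partial_mv_j(y)-J_{jm}\partial_mv_i(y)\}+\text{an affine function of }y.$$

Take $J=e_ie_i^\top$ and then $J=e_ie_j^\top+e_je_i^\top$. By (B.5), each of the functions

$$\partial_iv_j,\qquad\partial_jv_j-\partial_iv_i\qquad(i\ne j)$$

is within $C\|R\|_{L^2}$ of an affine function in $H^{-1}$. Their second derivatives thus have $H^{-3}$ norm at most $C\|R\|_{L^2}$.

This bounds every third derivative of $v_j$ that involves an index other than $j$. The remaining one is

$$\partial_j^3v_j=\partial_j^2(\partial_jv_j-\partial_iv_i)+\partial_j\partial_i(\partial_jv_i),$$

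so it obeys the same bound. Apply (B.3) to the second derivatives of $v$, then to the first derivatives, then to $v$, subtracting the corresponding polynomial each time. We obtain a field $q$ of degree at most two with $\|v-q\|_{L^2}\le C\|R\|_{L^2}$.

*The quadratic part.* Since $p$ is bounded, replacing $v$ by $q$ increases $\|R\|_{L^2}$ by at most a constant factor. So (B.5) holds for $q$. By Taylor's formula, $Tq=q_2(z)$, the homogeneous quadratic part of $q$.

The integrals in (B.5) are thus linear functionals of $q_2$. They all vanish exactly when $z_iq_{2,j}(z)=z_jq_{2,i}(z)$ for all $i,j$. By divisibility, this means $q_2(z)=(c^\top z)z$. The space of quadratic fields is finite-dimensional, so finitely many of these functionals control the distance to their common kernel. Hence $q$ is within $C\|R\|_{L^2}$ of some $v_N$. □

### B.3 Reduction to small displacements

Write $A=\phi(X)$ and $B=\psi(X)$, and let $(A',B')$ be an independent copy. The quantities $L$ and $\delta$ depend only on $\mu$, $\nu$ and the law of $(A,B)$.

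Consider a sequence of instances with fixed $r\le k$ and $\delta\to0$. We suppress the index and pass to subsequences freely. The laws of $(A,B)$ converge weakly and the rule densities converge uniformly. The limiting first marginal has support $\overline\Omega$, and the limiting instance has $\delta=0$. By Lemma A.1, $b=[Ma]$ on the limiting support, with $M$ injective. This is impossible for $r<k$, which proves the second assertion of Theorem 3.2.

Suppose now that $r=k$ and that (3.1) fails. Since $L\le4$, there is such a sequence with $L>0$ and $\delta^2/L\to0$.

*Alignment.* We may replace $B$ by $[M_1B]$ and push $\nu$ forward by $u\mapsto[M_1^{-\top}u]$. This changes neither $L$ nor $\delta$. If $M_1$ and $M_1^{-1}$ stay bounded, it only replaces $\beta$ by a smaller fixed constant. Taking $M_1=M^{-1}$, we arrange that $\mathbb E|B-A|^2\to0$.

Next minimize $\mathbb E|[M_1B]-A|^2$ over $\|M_1-I\|\le\frac12$. A limit of minimizers fixes every direction in $\Omega$, so it is a positive scalar matrix. After division by that scalar, the minimizers tend to $I$. Make the corresponding replacement of $B$, and put $\varepsilon^2=\mathbb E|B-A|^2\ge L$. Then $0<\varepsilon\to0$, $\delta=o(\varepsilon)$, and eventually

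$$\mathbb E\big|[(I-N)B]-A\big|^2\ge\varepsilon^2\qquad\text{whenever }\|N\|\le\tfrac14.\tag{B.6}$$

*Truncation.* Fix $\eta>0$. We claim that

$$\mathbb E\{K_\mu(a,A')-K_\nu(b,B')\}^2$$

is eventually bounded away from zero, uniformly over $a\in\overline\Omega$ and $|b-a|\ge\eta$. Otherwise a limit would give such $a,b$ and measures with $K_{\mu_\infty}(a,a')=K_{\nu_\infty}(b,a')$ for all $a'\in\overline\Omega$. The two limiting masses agree, as in Lemma A.1. Taking $a'=a$ then gives $D_{\nu_\infty}(b,a)=0$, a contradiction.

The claim implies $\mathbb P(|B-A|\ge\eta)=O(\delta^2)=o(\varepsilon^2)$. By a diagonal choice, the bound $o(\varepsilon^2)$ persists for some sequence $\eta\to0$. Let $B^\circ=A$ on this exceptional event, and let $B^\circ=B$ elsewhere. Then

$$|B^\circ-A|\le\eta,\qquad\mathbb E|B^\circ-B|^2=o(\varepsilon^2).$$

The kernels are bounded, so the value of $\delta$ for $B^\circ$ is still $o(\varepsilon)$.

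### B.4 Linearization

Below, error terms involving random variables are measured in $L^2$. Condition $A$ and $A'$ to lie in one patch, and rotate it to standard position. Write

$$A=[(x,1)],\qquad B^\circ=[(x+V,1)],\qquad |V|\le C|B^\circ-A|,$$

and write $(y,V')$ for the independent copy. By (F), we may reweight $x$ and $y$ to be uniform on $G$, keeping the conditional laws of $V$ and $V'$. This changes $L^2$ norms by bounded factors.

Put $h=|V|+|V'|$. By property 1,

$$\big|D_\nu(x+V,y+V')-D_\nu(x,y)-p(y,z)^\top V'+p(x,z)^\top V\big|\le Ch\min\{1,h/|z|\}.$$

For $h\le|z|/2$ this follows from the Lipschitz bound on the gradient. Otherwise it follows from boundedness of the gradient. The mean square of the right side is at most

$$C\,\mathbb E|V|^2\,\sup_x\int_G\min\{1,C\eta/|y-x|\}^2dy=o(\varepsilon^2).$$

With $\kappa=(|\nu|-|\mu|)/2$, the bound $\delta=o(\varepsilon)$ therefore becomes

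$$p(y,z)^\top V'-p(x,z)^\top V+D_\nu(x,y)-D_\mu(x,y)-\kappa=o(\varepsilon).\tag{B.7}$$

Let $v(x)=\mathbb E[V\mid x]$. The conditional expectation of (B.7) given $(x,y)$ is the function $R$ of Lemma B.1. Thus $v=v_N+o(\varepsilon)$ for a traceless $N$.

Now condition (B.7) on $(x,V,y)$ and subtract $R$. This gives $p(x,z)^\top\{V-v(x)\}=o(\varepsilon)$. Moreover,

$$\int_G\{p(x,y-x)^\top e\}^2dy\ge c\qquad(x\in\overline G,\ |e|=1,\ \nu\in\mathcal M_k(\beta)).$$

Indeed, if the integral vanished, differentiation would give $Q(x,z)e=0$, and hence $e\parallel z$, for an open set of $z$. This is impossible for $\ell\ge2$. Continuity and compactness make the bound uniform. Since $y$ is independent of $(x,V)$, we conclude that $V=v(x)+o(\varepsilon)$.

Returning to the sphere adds an error $O(|V|^2)=O(\eta|V|)$. Hence

$$B-A=\Pi_ANA+o(\varepsilon)\tag{B.8}$$

on the patch. By (B.1), $\|N\|=O(\varepsilon)$, and the matrices of two overlapping patches differ by $o(\varepsilon)$. Since $\Omega$ is a connected finite union of patches, one $N$ satisfies (B.8) on all of $\Omega$. Finally,

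$$[(I-N)B]-A=B-A-\Pi_ANA+O(\|N\||B-A|+\|N\|^2)=o(\varepsilon).$$

This contradicts (B.6) and proves Theorem 3.2. □

## C PROOF OF THE UPPER BOUNDS

### C.1 The test scores

Fix a rank-$k$ member $\psi^*\in\Psi$, and define $\mathcal C_\phi$ as in Section 4. By (2.4), the Hausdorff distance between $\mathcal C_{\psi^*}$ and $\mathcal C_\phi$ is at most $b_n$, where

$$b_n^2=\frac{\Lambda^2}n\sum_j\big\{|\psi^*-\phi|(X_j)+|\psi^*-\phi|(X_j')\big\}^2.$$

Condition on the inputs. The $Z_j$ are independent signs with mean vector $\mathbf m\in\mathcal C_\phi$, and the vectors $w_{\psi\psi'}$ are fixed. Let $\zeta$ be as in Theorem 4.1. By Hoeffding's inequality, with probability at least $1-e^{-t}$,

$$|\langle w_{\psi\psi'},\mathbf Z-\mathbf m\rangle_n|\le\zeta\quad\text{for all }\psi,\psi'\in\Psi.$$

Choose $v^*\in\mathcal C_{\psi^*}$ within $b_n$ of $\mathbf m$. Using $v^*$ in (4.1) gives

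$$S(\psi^*)\le\zeta+b_n.\tag{C.1}$$

By convexity, $\langle w_{\psi\psi^*},v^*-v\rangle_n\ge\operatorname{dist}_n(\mathcal C_\psi,\mathcal C_{\psi^*})$ for every $v\in\mathcal C_\psi$. Taking $\psi'=\psi^*$ in (4.1) therefore gives

$$\operatorname{dist}_n(\mathcal C_\psi,\mathcal C_\phi)\le S(\psi)+\zeta+2b_n\qquad(\psi\in\Psi).\tag{C.2}$$

### C.2 Empirical and population distances

Fix $\psi$ of rank $r$. Let $\mathcal F$ be the convex set of functions

$$f(x,x')=K_{\mu'}(\phi(x),\phi(x'))-K_\nu(\psi(x),\psi(x')),\qquad\mu'\in\mathcal M_k(\beta),\ \nu\in\mathcal M_r(\beta).$$

Write $P=\rho\otimes\rho$, and let $P_n$ be the empirical law of the input pairs. Let $f_0\in\mathcal F$ have minimal $L^2(P)$ norm, and call that norm $\Delta=\Delta(\psi)$. Convexity gives $P(f_0f)\ge\Delta^2$ for all $f\in\mathcal F$.

Each $f(x,x')$ is an inner product in $L^2(\mathbb S_k)\oplus L^2(\mathbb S_r)$. One factor is the pair of rule densities, of norm at most $\sqrt2\Lambda$. The other is

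$$\Xi(x,x')=\big(s_{\phi(x)}s_{\phi(x')},\,-s_{\psi(x)}s_{\psi(x')}\big),\qquad\|\Xi\|=\sqrt2.$$

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). Suppose iid vectors have norm at most $b$ and mean squared norm at most $v^2$. For $t'\ge1$, their average is within $C(v\sqrt{t'/n}+bt'/n)$ of its mean with probability at least $1-2e^{-t'}$. Apply this to $f_0\Xi$, noting that $|f_0|\le2$. We obtain

$$\sup_{f\in\mathcal F}|(P_n-P)(f_0f)|\le C\big(\Delta\sqrt{t'/n}+t'/n\big).$$

If $\Delta^2\ge C't'/n$, the right side is at most $\Delta^2/2$. In that case $P_n(f_0f)\ge\Delta^2/2$ for every $f$, and $P_nf_0^2\le3\Delta^2/2$. Cauchy–Schwarz then gives $P_nf^2\ge\Delta^2/6$.

Take $t'=t+\log(2|\Psi|)$ and a union bound. With probability at least $1-e^{-t}$,

$$\Delta(\psi)\le3\operatorname{dist}_n(\mathcal C_\psi,\mathcal C_\phi)+C\zeta\qquad(\psi\in\Psi).\tag{C.3}$$

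### C.3 Risk bounds

For part 1 of Theorem 4.1, let $\psi^*$ attain the minimum in (4.2). Theorem 3.2 gives $L(\widehat\psi,\phi)\le C\Delta(\widehat\psi)^2$. Combine (C.1)–(C.3) with $S(\widehat\psi)\le S(\psi^*)$. For every $t\ge1$, we get $L(\widehat\psi,\phi)\le C(b_n^2+\zeta^2)$ with probability at least $1-2e^{-t}$. Integrating over $t$ and using $\mathbb Eb_n^2\le4\Lambda^2\mathbb E|\psi^*-\phi|^2$ proves (4.2).

For part 2, let $\psi^*$ be the stated approximant, so that $b_n\le2\Lambda\varepsilon$. By (C.1), $S(\psi^*)\le\lambda$. The selected member therefore exists and has rank at most $k$. By (C.2) and (C.3), it has $\Delta\le C\lambda$. For small $\lambda$, Theorem 3.2 excludes ranks below $k$ and gives the loss bound. □

The Hölder class has a uniform $\varepsilon$-net, drawn from the class itself, with $\log|\Psi|\le C\varepsilon^{-d/s}$ (Kolmogorov and Tikhomirov, 1959). Taking $\varepsilon=n^{-s/(2s+d)}$ proves the upper bound in Theorem 3.3.

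For the linear example, let $\phi(x)=[Ux]$ with $UU^\top=I_k$. The vector $UX$ is isotropic and log-concave. Its density is bounded below near zero and above by $Ce^{-c|\cdot|}$, with constants depending only on $k$ (Lovász and Vempala, 2007). Hence (F) holds with $\Omega=\mathbb S_k$, and $\mathbb E|UX|^{-2}\le C$. It follows that

$$\mathbb E|[UX]-[U'X]|^2\le4\,\mathbb E\frac{|(U-U')X|}{|UX|}\le C\|U-U'\|_{\mathrm F}.$$

A $1/n$-net of such matrices has $\log|\Psi|=O(d\log n)$.

## D PROOF OF THE LOWER BOUND

**The family.** For each patch, place a scaled copy of its set $G$ in $(0,1)^{k-1}$, so that the copies lie in disjoint closed balls. On each ball, the rescaled patch parametrization is smoothly homotopic to a common constant. These maps therefore extend to one smooth map $\phi_0$ into $\mathbb S_k$. Regard $\phi_0$ as a function of the first $k-1$ input coordinates. Let $\rho$ be uniform on the union of the copies times $[0,1]^{d-k+1}$. Then (F) holds for small $\alpha$. Use uniform rules and no flips.

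Fix disjoint cubes $J_0,J_1$ over the first copy. Divide $J_1$ into $m\asymp h^{-d}$ cubes of side $h$, with corners $x_i$. For a nonzero $\chi\in C_c^\infty((0,1)^d)$ and $\omega\in\{0,1\}^m$, put

$$f_\omega(x)=c_0h^s\sum_i\omega_i\chi\Big(\frac{x-x_i}h\Big),\qquad\phi_\omega(x)=\phi_0(x+f_\omega(x)e_1).$$

Since $s\ge1$, for small $c_0$ the map $x\mapsto x+f_\omega(x)e_1$ is a diffeomorphism of $J_1$ with Jacobian in $[\frac12,\frac32]$. All the $\phi_\omega$ thus satisfy (F) with $\alpha$ halved, and their Hölder norms are uniformly bounded. The Varshamov–Gilbert lemma supplies at least $2^{m/8}$ indices, including zero, with $\|\phi_\omega-\phi_{\omega'}\|_{L^2(\rho)}\ge cc_0h^s$ for distinct indices.

**Separation after alignment.** Suppose that one $\psi$ has loss below $\varepsilon^2$ against both $\phi_\omega$ and $\phi_{\omega'}$. Then there are $B=[M\psi(X)]$ and an invertible $N$ of operator norm one with

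$$\|B-\phi_\omega\|_{L^2}\le\varepsilon,\qquad\|[NB]-\phi_{\omega'}\|_{L^2}\le\varepsilon.$$

On $J_0$ both targets equal $A=\phi_0(X)$, and

$$\Pi_ANA=\Pi_AN(A-B)+|NB|\,\Pi_A([NB]-A).$$

This has $L^2$ norm at most $2\varepsilon$ on $J_0$. By (B.1), $N=\pm I+O(\varepsilon)$. For small $\varepsilon$, the minus sign is excluded because $B$ and $[NB]$ are both close to $A$ on $J_0$. Hence $\|\phi_\omega-\phi_{\omega'}\|_{L^2}\le C\varepsilon$. A loss below $c'c_0^2h^{2s}$ therefore identifies the index.

**Information.** Given the inputs, $Y$ is a fair sign independent of $Z$. Also $Z=-1$ with probability $q_\omega=\angle(\phi_\omega(X),\phi_\omega(X'))/\pi$. The divergence for one task satisfies

$$\mathrm{KL}(P_\omega\Vert P_0)\le\mathbb E\frac{(q_\omega-q_0)^2}{q_0(1-q_0)}\le Cc_0^2h^{2s}\int_0^\pi\sin^{k-3}\vartheta\,d\vartheta .$$

The second step uses the upper density bound in (F), and the integral is finite because $k\ge3$. Choose $h\asymp n^{-1/(2s+d)}$. For small $c_0$, the divergence of $n$ tasks is at most a small multiple of $m$. Fano's method (Tsybakov, 2009, Chapter 2) bounds the probability of misidentifying the index away from zero. Thus $R_n^*\ge cn^{-2s/(2s+d)}$. □

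## E PROOF FOR UNKNOWN LINKS

Multiplying $u$ by an independent fair sign does not change $\mathbb E[YY'\mid X,X']$. We may thus assume that both task laws are symmetric. Let $\mu,\nu$ be their laws of $u$.

**The sphere at infinity.** Compactify $\mathbb R^k$ by adding a sphere of directions. Map this space into $L^2$ of the first task law by setting $\Phi(a)=g(u^\top a)$ at finite points, and $\Phi=s_a(u)$ at the infinite point with direction $a$. By richness and dominated convergence, $\Phi$ is continuous and injective. Its norm equals one exactly at infinity, and equals zero exactly at the origin. Define $\widetilde\Phi$ in the same way for the second model.

On the support of $(\phi(X),\psi(X))$ in the compactified product,

$$\langle\Phi(a),\Phi(a')\rangle=\langle\widetilde\Phi(b),\widetilde\Phi(b')\rangle.\tag{E.1}$$

Norms and distances therefore agree. The first marginal has full support, so this support is the graph of a continuous injection $f$ on the whole compactification. It fixes zero, maps finite points to finite points, and maps infinite points to infinite points.

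Lemma A.1 shows that $f(a)=[Ma]$ at infinity. Replace $\psi$ by $M^{-1}\psi$, and replace each task $(u,g)$ of the second model by $([M^\top u],g(|M^\top u|\,\cdot))$. Now $f$ is the identity at infinity, and $K_\mu=K_\nu$.

**Finite points.** We use injectivity of the hemispherical transform (Rubin, 1999): a finite odd signed measure $\eta$ with $\int s_b\,d\eta=0$ for all $b$ is zero. Applying it to $s_a(\mu-\nu)$ gives $\mu=\nu$.

Let $\bar g_1(u,t)$ and $\bar g_2(u,t)$ be $\mathbb E[g(t)\mid u]$ in the two models. Using regular conditional laws, choose them even in $u$, and odd and strictly increasing in $t$. Take one finite and one infinite point in (E.1). This gives

$$\int\big\{\bar g_1(u,u^\top a)-\bar g_2(u,u^\top f(a))\big\}s_b(u)\,d\mu(u)=0\qquad\text{for all }b.$$

The expression in braces is odd in $u$, so it vanishes $\mu$-almost everywhere.

For finite $a\ne a'$, strict monotonicity now shows that $u^\top(a-a')$ and $u^\top(f(a)-f(a'))$ have the same sign for a dense set of $u$. Hence $f(a)-f(a')$ is a positive multiple of $a-a'$. The three multiples agree on each nondegenerate triangle, so the multiple is a constant $\lambda>0$. Since $f(0)=0$, we have $f(a)=\lambda a$. In the original coordinates, $\psi(X)=\lambda M\phi(X)$ almost surely. □
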